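# A Short Proof of the Comparison of Feasibility Cuts for Integrated Aircraft Routing and Crew Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mercier compared Benders cuts with the predefined feasibility cuts for the extended crew pairing formulation of integrated aircraft routing and crew pairing. A cut that forbids a minimally infeasible set of short connections is an extreme ray of the dual cone. A cut read from the primal subproblem, with one unit-cost artificial variable per connection, is an optimal extreme point of the corresponding dual, but need not be an extreme ray. Both kinds of cut can be strictly dominated by Benders cuts. We prove these results directly from the definitions, without ranks, dimensions or independent sets of active constraints. One inequality on the violation of a cut treats both families. A coordinatewise scaling then shows that lifting an extreme ray to any extreme point of its lifting polyhedron gives another extreme ray.

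**Key Words:** aircraft routing; crew pairing; Benders decomposition; minimally infeasible subsets; extreme rays; lifting.

## Introduction

A crew can make certain tight connections between flights only by staying on the same aircraft. These *short connections* couple crew pairing with aircraft routing. The coupled problem is commonly solved by choosing the pairings first and checking whether some aircraft routing contains all their short connections. If none does, a feasibility cut is added and the pairings are chosen again.

Cordeau et al. (2001) and Mercier et al. (2005) applied the decomposition of Benders (1962) to this problem. Cohn and Barnhart (2003) introduced the extended crew pairing (ECP) formulation and proposed cuts that forbid a minimally infeasible subset (MIS) of short connections. Huang et al. (2003) derived cuts from the primal subproblem (PSP). Mercier (2007) determined how these families are related. The main result of that paper is spread over its statements 14–18, and we collect it here. The terms are defined in Sections 1–4.

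**Theorem (Mercier).** *Consider the ECP formulation with at least one aircraft routing solution.*

1. *Every MIS cut is an extreme ray of the Benders dual cone. The converse fails in general.*
2. *Suppose that a connection outside an MIS occurs in some routing but is incompatible with every maximal feasible subset of the MIS. Adding it to the MIS cut with its largest valid coefficient gives a strictly stronger cut, which is again an extreme ray.*
3. *Every PSP cut is an optimal extreme point of the dual subproblem obtained with one unit-cost artificial variable per connection. It has the smallest ratio of violation to right-hand side among all optimal solutions, and it need not be an extreme ray.*

The original proof counts linearly independent active constraints. Parts 1 and 2 can also be reached through classical polyhedral theory. Polarity (see Fulkerson (1971)) turns them into statements about the facets of an independence system polytope, where MIS cuts are the analogues of the minimal cover inequalities of Balas (1975), Hammer et al. (1975) and Wolsey (1975). Padberg (1973) and Nemhauser and Trotter (1974) developed the sequential lifting of facets, and Zemel (1978) described simultaneous liftings through the extreme points of an auxiliary polyhedron. The usual proofs along this route exhibit enough affinely independent points. In a related line of work, Gleeson and Ryan (1990) matched the minimal infeasible subsystems of a linear system with the vertices of its alternative polyhedron. Fischetti et al. (2010) and Brandenberg and Stursberg (2021) use that theorem in the selection of Benders cuts.

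The contribution of this paper is a proof that needs none of these results and no independence argument. First, the violation of a valid cut is at most the total coefficient of the connections missed by any one routing. This inequality settles both the MIS cuts and the PSP cuts. Second, scaling the coefficients of a lifted cut back to their initial values turns any decomposition of it into a decomposition of the initial cut. This settles sequential and simultaneous lifting together.

The remaining propositions of Mercier (2007) then take a few lines each, and we include them. We write M*n* for statement *n* of that paper. Some of those statements need a qualification in boundary cases, as explained in Appendix B.

The results are Mercier's, and the tools have familiar sources. Passing an equality from a sum to its terms is a form of the indirect method for proving facets (see Nemhauser and Wolsey (1988)). The scaling is the usual proof of the Riesz decomposition property for nonnegative vectors. Proposition 3 is essentially the standard correspondence between the extreme rays of a cone and the extreme points of a cross-section.

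Sections 1 and 2 introduce the model and its dual cone, and Section 3 treats the bounded subproblems. The theorem is proved in Sections 4 and 5, which use only the definitions from Section 3. Its three parts are Propositions 6, 9 and 7, respectively.

## 1 Mathematical Formulation

Let $L$, $K$, $S$ and $R$ be the finite sets of flight legs, pairings, short connections and complete routing solutions, with $R\neq\emptyset$. Routing $r$ contains the short connections in $S(r)\subseteq S$. Pairing $k$ costs $c_k$, and the binary constants $a_{ki}$ and $d_{ks}$ record whether it contains leg $i$ and connection $s$. With binary variables $z_k$ for pairings and $y_r$ for routings, the ECP model minimizes $\sum_k c_kz_k$ subject to

$$\sum_{k\in K}a_{ki}z_k=1\quad(i\in L),\qquad \sum_{r\in R}y_r=1, \tag{1}$$

$$x_s:=\sum_{k\in K}d_{ks}z_k\ \le \sum_{r:\,s\in S(r)}y_r\qquad(s\in S). \tag{2}$$

A subset of $S$ is *feasible* if it lies in some $S(r)$. Let $\hat S$ be the set of connections that occur in no routing; it may be nonempty. For $F\subseteq S$, we write $\mathbf 1_F$ for the incidence vector of $F$ and $\alpha(F)$ for $\sum_{s\in F}\alpha_s$. The unit vectors are denoted by $e_s$.

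## 2 Benders Decomposition

Fix a crew solution, and let $F$ be the set of short connections that it uses. The dual of the linear routing subproblem maximizes $\alpha(F)-\beta$ over the cone

$$\Delta=\{(\alpha,\beta):\ \alpha\ge0,\ \ \alpha(S(r))\le\beta\ \text{ for all } r\in R\}. \tag{3}$$

We identify $(\alpha,\beta)\in\Delta$ with the valid cut $\sum_s\alpha_sx_s\le\beta$. Note that $\beta\ge 0$. A cut is *trivial* if $\alpha=0$. A cut $q$ *dominates* a cut $u$, written $q\succeq u$, if they have the same right-hand side and each coefficient of $q$ is at least the corresponding coefficient of $u$. The domination is *strict* if $q\ne u$.

### 2.1 Extreme rays and splittings

A *splitting* of $q$ is an equation $q=q'+q''$ with $q',q''\in\Delta$. A nonzero $q\in\Delta$ is an *extreme ray* if every splitting has $q'=\lambda q$ for some $\lambda\in[0,1]$. A point of a convex set is an *extreme point* if it is not the midpoint of two distinct points of the set.

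If a homogeneous linear inequality holds on $\Delta$ and is tight at $q$, it is tight at both parts of any splitting of $q$, because their slacks are nonnegative and sum to zero. We need three other facts, whose one-line proofs are in Appendix A.

**Lemma 1** *Let $q=(\alpha,\beta)\in\Delta$.*

*(i) For every $F\subseteq S$ and $r\in R$,*

$$\alpha(F)-\beta\le\alpha(F\setminus S(r)). \tag{4}$$

*(ii) If $0\le\alpha'\le\alpha$, then $(\alpha',\beta)\in\Delta$.*

*(iii) For a splitting $q=q'+q''$ and $\lambda\in[0,1]$, the points $q'+(1-\lambda)q$ and $q''+\lambda q$ lie in $\Delta$. If both lie in a convex set of which $q$ is an extreme point, then $q'=\lambda q$.*

One instance gives all the negative statements of the theorem. It is the restriction of Example 1 of Mercier (2007) to four connections.

**Example 1** Let $S=\{1,2,3,4\}$, with routings $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{4\}$. The cone $\Delta$ contains

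$$u=(1,1,1,0;\,2),\qquad p=(1,1,1,1;\,2),\qquad w=(1,1,1,2;\,2).$$

Since $p=u/2+w/2$, the cut $p$ is not an extreme ray. All four routing constraints are tight at $w$. Each part of a splitting of $w$ therefore satisfies $\alpha_1+\alpha_2=\alpha_1+\alpha_3=\alpha_2+\alpha_3=\alpha_4=\beta$, and so equals $(\beta/2)w$. Thus $w$ is an extreme ray, and it strictly dominates $u$ and $p$.

## 3 Bounded Dual Subproblems

The routing subproblem can be made feasible by adding artificial variables of unit cost to (2). Model (a) adds one for each connection, and model (b) adds the same one to all the constraints. The dual objective remains $\alpha(F)-\beta$, and the feasible regions become

$$\Delta^a=\{(\alpha,\beta)\in\Delta:\ \alpha_s\le1\text{ for all }s\},\qquad \Delta^b=\{(\alpha,\beta)\in\Delta:\ \alpha(S)\le1\}.$$

Any other common positive cost only rescales these sets.

### 3.1 Model (a): Separate artificial variables

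**Proposition 2 (M3)** *A nontrivial extreme ray $q$ of $\Delta$, scaled so that $\max_s\alpha_s=1$, is an extreme point of $\Delta^a$.*

**Proof.** If $q$ is the midpoint of two points of $\Delta^a$, their halves split $q$. The points are therefore $\mu q$ and $(2-\mu)q$ for some $\mu$. The bound on the coefficients gives $\mu\le1$ and $2-\mu\le1$, so $\mu=1$. □

The converse fails, even for optimal extreme points, by Proposition 7.

### 3.2 Model (b): A shared artificial variable

**Proposition 3 (M11)** *The nonzero extreme points of $\Delta^b$ are exactly the extreme rays of $\Delta$ with $\alpha(S)=1$.*

**Proof.** Such a ray is an extreme point by the preceding argument. Conversely, let $q=(\alpha,\beta)$ be a nonzero extreme point. Then $\alpha(S)=1$, since otherwise $(1\pm\varepsilon)q\in\Delta^b$ for small $\varepsilon>0$. Given a splitting with first part $q'=(\alpha',\beta')$, put $\lambda=\alpha'(S)$. Both points of Lemma 1(iii) have coefficient sum 1 and hence lie in $\Delta^b$. Thus $q'=\lambda q$. □

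### 3.3 Comparison of the optimal solutions

**Proposition 4 (M6)** *In either model, an optimal solution remains optimal when its coefficients outside $F$ are set to zero.*

**Proof.** It remains feasible by Lemma 1(ii), and its value is unchanged. □

The models differ in how they forbid the connections of $\hat S$.

**Proposition 5 (M12, M13)** *Let $(\alpha,0)$ be an optimal solution for $F$.*

*(i) In model (a), $\alpha_s=1$ for all $s\in\hat S\cap F$. The solution is an extreme point exactly when $\alpha$ is binary, and in particular when $\alpha$ vanishes outside $F$.*

*(ii) In model (b), if the solution is an extreme point and $\hat S\cap F\ne\emptyset$, then $\alpha=e_s$ for some $s\in\hat S\cap F$.*

**Proof.** The equation $\beta=0$ defines a face of each polyhedron, on which the routing constraints say that $\alpha$ vanishes outside $\hat S$. This face is the cube $[0,1]^{\hat S}$ in model (a), and the simplex with vertices $0$ and $e_s$, $s\in\hat S$, in model (b). Maximizing $\alpha(\hat S\cap F)$ over the cube gives (i), and maximizing it over the simplex gives (ii). □

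## 4 Predefined Families of Feasibility Cuts

An *MIS* is an infeasible set $C\subseteq S$ whose proper subsets are all feasible. It is nonempty because $R\neq\emptyset$. Its *MIS cut* is

$$q_C=(\mathbf 1_C,\ |C|-1).$$

For an infeasible set $F$, the primal subproblem of model (a) selects a routing $\bar r$ that misses as few elements of $F$ as possible. The *PSP cut* is

$$p_F=(\mathbf 1_F,\ k_F),\qquad k_F=|F\cap S(\bar r)|=\max_{r\in R}|F\cap S(r)|.$$

Both cuts satisfy (3). Since $k_F<|F|$, so does the cut $(\mathbf 1_F,|F|-1)$ of Cohn and Barnhart (2003), which is implied by $p_F$.

### 4.1 Comparison of MIS cuts with Benders cuts

By (4), the violation of a cut at an MIS cannot exceed any one of its coefficients on that set. The MIS cut attains all these bounds, and this determines it.

**Proposition 6 (M14)** *Every MIS cut is an extreme ray of $\Delta$. A nontrivial extreme ray need not be a multiple of an MIS cut.*

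**Proof.** Let $C$ be an MIS. For each $s\in C$, some routing $r$ has $C\setminus S(r)=\{s\}$. By (4), every point of $\Delta$ satisfies

$$\alpha(C)-\beta\le\alpha_s\qquad(s\in C).$$

These inequalities are tight at $q_C$, as are the inequalities $\alpha_s\ge0$ for $s\notin C$. Hence a part $(\alpha,\beta)$ of any splitting of $q_C$ has $\alpha=\lambda\mathbf 1_C$, where $\lambda=\alpha(C)-\beta$. Then $\beta=\lambda|C|-\lambda$, so the part is $\lambda q_C$.

The extreme ray $w$ of Example 1 has unequal positive coefficients, so it is not a multiple of an MIS cut. □

### 4.2 Comparison of PSP cuts with Benders cuts

As in M18, the ratio of violation to right-hand side of a cut is $(\alpha(S)-\beta)/\beta$. A positive number divided by zero is read as $+\infty$.

**Proposition 7 (M16, M17, M18)** *For an infeasible set $F$, the cut $p_F$ is an optimal extreme point of $\Delta^a$, and it has the smallest ratio among all optimal solutions. It need not be an extreme ray of $\Delta$.*

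**Proof.** Put $\delta=|F|-k_F>0$. By (4), every point of $\Delta^a$ satisfies

$$\alpha(F)-\beta\le\alpha(F\setminus S(\bar r))\le\delta.$$

The value of $p_F$ is $\delta$, so it is optimal. Every optimal solution has

$$\alpha(S)-\beta\ge\delta\qquad\text{and}\qquad\beta=\alpha(F)-\delta\le k_F.$$

Its ratio is therefore at least $\delta/k_F$, which is the ratio of $p_F$.

If $p_F$ is the midpoint of two points of $\Delta^a$, both have $\alpha=\mathbf 1_F$, because their coefficients lie in $[0,1]$. Both then have $\beta\ge k_F$, and so both equal $p_F$.

Finally, in Example 1 the PSP cut for $F=S$ is $p$, which is not an extreme ray. □

In particular, model (a) always has an optimal solution whose positive coefficients all equal 1, which is M8. (For a feasible $F$, (4) shows that the origin is optimal.)

To illustrate the comparison, return to Example 1. The cut $u$ is the MIS cut of $\{1,2,3\}$, and $p$ is the PSP cut of $S$. The Benders cut $x_1+x_2+x_3+2x_4\le2$ strictly dominates both.

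## 5 Lifting the Feasibility Cuts

For $u=(\alpha^u,\beta^u)\in\Delta$, define the *lifting polyhedron*

$$P(u)=\{q\in\Delta:\ q\succeq u\}.$$

The lifting procedure of Mercier (2007) maximizes $\alpha(S)$ over $P(u)$, using the increments $\alpha-\alpha^u$ as variables. The maximum exists when $\hat S=\emptyset$, and a basic optimal solution is an extreme point of $P(u)$.

**Proposition 8 (M19)** *If $u$ is an extreme ray of $\Delta$, then so is every extreme point $w$ of $P(u)$.*

**Proof.** Write $w=(\alpha^w,\beta^u)$; it is nonzero because $u$ is. Let $D$ be the linear map that keeps $\beta$ and multiplies each $\alpha_s$ by $\alpha^u_s/\alpha^w_s\in[0,1]$, with $0/0$ read as 0. Then $Dw=u$. For every $q\in\Delta$ we have $q\succeq Dq$ and, by Lemma 1(ii), $Dq\in\Delta$.

A splitting $w=w'+w''$ thus gives a splitting $u=Dw'+Dw''$. Since $u$ is an extreme ray, there is a $\lambda\in[0,1]$ such that

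$$w'\succeq Dw'=\lambda u,\qquad w''\succeq Dw''=(1-\lambda)u.$$

As $w\succeq u$, both $w'+(1-\lambda)w$ and $w''+\lambda w$ dominate $u$, and so lie in $P(u)$. Lemma 1(iii) gives $w'=\lambda w$. □

Lifting a single coefficient is a special case.

**Proposition 9 (M15)** *Let $C$ be an MIS, let $j\in S\setminus(C\cup\hat S)$, and put*

$$\ell=|C|-1-\max\{|C\cap S(r)|:\ r\in R,\ j\in S(r)\}.$$

*Then the cut*

$$\sum_{s\in C}x_s+\ell x_j\le|C|-1 \tag{5}$$

*is an extreme ray of $\Delta$. It strictly dominates $q_C$ exactly when $(C\setminus\{s\})\cup\{j\}$ is infeasible for every $s\in C$.*

**Proof.** Holding all coefficients except $\alpha_j$ at their lower bounds defines a face of $P(q_C)$. By (3), this face is the segment $0\le\alpha_j\le\ell$. Its endpoint (5) is an extreme point of $P(q_C)$, and hence an extreme ray by Propositions 6 and 8. We have $\ell=0$ exactly when some routing contains $j$ and all but one element of $C$. □

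The same face argument applies with any extreme ray in place of $q_C$. Coefficients outside $\hat S$ can therefore be raised to their largest valid values one after another, in any order, and every cut obtained is an extreme ray.

## 6 Conclusion

The comparison rests on two features of the dual cone. The violation bound (4) is attained by the MIS cuts and by the PSP cuts, which makes the former extreme rays and the latter optimal in model (a). The cone is also closed under decreasing coefficients toward zero, which makes every extreme point of the lifting polyhedron of an extreme ray an extreme ray. These features replace the rank criteria for rays and points, the independence of the constraints active at an MIS cut, and the addition of ranks under lifting. None of the eight auxiliary lemmas M1, M2, M4, M5, M7, M9, M10 and M20 is needed.

## Appendix A

**Proof of Lemma 1.**

(i) Subtract $\beta\ge\alpha(S(r))\ge\alpha(F\cap S(r))$ from $\alpha(F)$.

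(ii) For every $r$, we have $\alpha'(S(r))\le\alpha(S(r))\le\beta$.

(iii) The two points are nonnegative combinations of points of $\Delta$, and their midpoint is $q$. Extremality forces $q'+(1-\lambda)q=q$, that is, $q'=\lambda q$. □

## Appendix B

Our statements make four qualifications explicit. None can be dropped.

*M3 and M11.* The trivial cut $(0,1)$ is an extreme ray, but none of its positive multiples is an extreme point of $\Delta^a$ or $\Delta^b$. The origin is an extreme point of both polyhedra, but is not a ray. Neither cut excludes any crew solution.

*M12.* An optimal solution with $\beta=0$ need not be extreme if it has fractional coefficients on $\hat S\setminus F$. For $S=\hat S=\{1,2\}$ and $F=\{1\}$, the point $(1,\tfrac12;\,0)$ is an example.

*M15.* The added connection $j$ must occur in some routing, since otherwise it has no largest valid coefficient. This is part of the definition of $S$ in Section 1 of Mercier (2007). Incompatibility is needed only with the maximal feasible subsets of the MIS.

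*M19.* The solution of the lifting problem must be an extreme point, as the original proof also assumes. With routings $\{1\}$ and $\{2,3\}$, the extreme ray $(1,0,0;\,1)$ has the optimal lifting $(1,\tfrac12,\tfrac12;\,1)$. This is the midpoint of $(1,1,0;\,1)$ and $(1,0,1;\,1)$, so it is not an extreme ray.

## References

E. Balas. "Facets of the Knapsack Polytope." *Mathematical Programming*, **8**:146–164 (1975).

J.F. Benders. "Partitioning Procedures for Solving Mixed-Variables Programming Problems." *Numerische Mathematik*, **4**:238–252 (1962).

R. Brandenberg and P. Stursberg. "Refined Cut Selection for Benders Decomposition: Applied to Network Capacity Expansion Problems." *Mathematical Methods of Operations Research*, **94**:383–412 (2021). See also arXiv:1906.05583.

A.M. Cohn and C. Barnhart. "Improving Crew Scheduling by Incorporating Key Maintenance Routing Decisions." *Operations Research*, **51**:387–396 (2003).

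J.-F. Cordeau, G. Stojković, F. Soumis and J. Desrosiers. "Benders Decomposition for Simultaneous Aircraft Routing and Crew Scheduling." *Transportation Science*, **35**:375–388 (2001).

M. Fischetti, D. Salvagnin and A. Zanette. "A Note on the Selection of Benders' Cuts." *Mathematical Programming*, **124**:175–182 (2010).

D.R. Fulkerson. "Blocking and Anti-Blocking Pairs of Polyhedra." *Mathematical Programming*, **1**:168–194 (1971).

J. Gleeson and J. Ryan. "Identifying Minimally Infeasible Subsystems of Inequalities." *ORSA Journal on Computing*, **2**:61–63 (1990).

P.L. Hammer, E.L. Johnson and U.N. Peled. "Facets of Regular 0–1 Polytopes." *Mathematical Programming*, **8**:179–206 (1975).

H.-C. Huang, Z. Liang and R. Li. "Solving Integrated Aircraft Routing and Crew Scheduling Problem by Benders Decomposition." INFORMS Annual Meeting, Atlanta (2003). Cited as reported by Mercier (2007).

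A. Mercier. "A Theoretical Comparison of Feasibility Cuts for the Integrated Aircraft Routing and Crew Pairing Problem." *Les Cahiers du GERAD*, G–2006–21, revised version (2007). Journal version in *Transportation Science*, doi:10.1287/trsc.1070.0197. Statement numbers refer to the report.

A. Mercier, J.-F. Cordeau and F. Soumis. "A Computational Study of Benders Decomposition for the Integrated Aircraft Routing and Crew Scheduling Problem." *Computers & Operations Research*, **32**:1451–1476 (2005).

G.L. Nemhauser and L.E. Trotter. "Properties of Vertex Packing and Independence System Polyhedra." *Mathematical Programming*, **6**:48–61 (1974).

G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

M.W. Padberg. "On the Facial Structure of Set Packing Polyhedra." *Mathematical Programming*, **5**:199–215 (1973).

L.A. Wolsey. "Faces for a Linear Inequality in 0–1 Variables." *Mathematical Programming*, **8**:165–178 (1975).

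E. Zemel. "Lifting the Facets of Zero–One Polytopes." *Mathematical Programming*, **15**:268–277 (1978).
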